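# Stationary Unit Roots in Softplus INGARCH Models: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** A softplus INGARCH(1,1) model can be stationary at a unit root. Lu and Zhu (2026) proved this, found the exact stationarity region, and obtained a power-law tail and polynomial mixing at the unit root. Their proof rests on the theory of Markov chains with asymptotically zero drift and on several general ergodic theorems. We prove the same results without these tools. One Taylor estimate, combined with invariance, gives the stationarity criterion at the unit root and the exact tail. Minkowski's and Hölder's inequalities, applied to a coupling, give uniqueness and mixing. The argument also yields a formula for the tail constant and the exact order of the β-mixing coefficients.

## 1 Introduction

Persistent count series are often modelled through a recursion for their conditional mean. In the softplus INGARCH(1,1) model of Weiß, Zhu and Hoshiyar (2022), the observation $X_t$ is conditionally Poisson with mean

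$$M_t=s_c(\eta_t),\qquad \eta_t=\omega+\alpha X_{t-1}+\beta M_{t-1},\tag{1}$$

where $s_c(x)=c\log(1+e^{x/c})$, $c>0$, and $\omega,\alpha,\beta\in\mathbb R$. Put $\phi=\alpha+\beta$. For $|\beta|<1$ and a class of conditional laws that includes the Poisson, Lu and Zhu (2026) proved that

$$\text{the model has a stationary solution}\iff \phi<1\ \text{ or }\ (\phi=1,\ \omega<0).\tag{2}$$

The core of this result is their Theorem 3, on the unit root $\phi=1$. It also gives uniqueness, a tail $\Pr(M_0>y)\sim Cy^{-\kappa}$ with an explicit index $\kappa$, and polynomial but not geometric mixing. How much Markov chain theory do these conclusions need?

There are two obstacles. At the unit root, the drift of $M_t$ is bounded while its conditional variance grows linearly, so the two compete at every scale. Lu and Zhu therefore pass to $\sqrt{M_t}$ and verify the hypotheses of a non-positivity criterion and a tail theorem of Denisov, Korshunov and Wachtel (2025). In addition, for counts, the transition laws from different states can be mutually singular. For uniqueness and mixing, they invoke ergodic theorems in Wasserstein distance when the observations have an atom at zero, and Harris chain theory when they have a density.

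In this paper, we replace these tools by direct calculations. A bounded function of the state has zero mean increment under any stationary law. A limit of such identities shows that the softplus correction $s_c(\eta_t)-\eta_t$ has mean $-\omega$. The correction is positive, so $\omega<0$. A second family of test functions gives the exact tail by dominated convergence. Mixing follows from one inequality for two coupled copies of the chain. We use only textbook probability, and we take no result of Lu and Zhu as given.

Section 2 states the results and discusses earlier methods. Section 3 concludes. The appendix contains the complete proofs.

## 2 Softplus affine(1,1) processes

### 2.1 The setting

We work in the framework of Lu and Zhu (2026). Let $(G_m)_{m\ge0}$ be probability laws on $[0,\infty)$ with Laplace transforms $e^{-ma(u)}$, where $a(0)=0$ and $a'(0)=1$. Then $G_m*G_{m'}=G_{m+m'}$, and $G_m$ has mean $m$. With $\mathcal F_t=\sigma(M_s,X_s:s\le t)$, the model consists of (1) and

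$$X_t\mid\mathcal F_{t-1}\sim G_{M_t}.$$

A stationary solution is a strictly stationary process $((X_t,M_t))_{t\in\mathbb Z}$ with these two properties. The state $(M_t)$ is a Markov chain on $(0,\infty)$. By Kolmogorov's extension theorem, its invariant probability laws correspond one-to-one to the laws of stationary solutions.

**Assumption 1.**

(i) All moments of $G_1$ are finite, and its variance $\sigma^2$ is positive.

(ii) Either (a) $G_1(\{0\})>0$, or (b) each $G_m$, $m>0$, has a density $g(m,\cdot)$, with $g$ continuous and strictly positive on $(0,\infty)^2$.

**Assumption 2.** $|\beta|<1$.

The Poisson and negative binomial families fall under (a), and the gamma family under (b). For stationary observations, write

$$\beta_X^{\rm mix}(j)=\mathbb E\,\big\|\operatorname{Law}\big((X_i)_{i\ge j}\mid X_0,X_{-1},\dots\big)-\operatorname{Law}\big((X_i)_{i\ge j}\big)\big\|_{\rm TV},$$

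where $\|\mu-\nu\|_{\rm TV}=\sup_A|\mu(A)-\nu(A)|$.

### 2.2 Below the unit root

The first two statements are Theorems 1 and 2 of Lu and Zhu (2026).

**Theorem 1.** *Let Assumption 1 hold and $\phi<1$. Then there is a stationary solution, and in any such solution all positive moments of $M_t$ and $X_t$ are finite.*

**Theorem 2.** *Let Assumptions 1 and 2 hold and $\phi<1$. Then the stationary solution is unique in law and ergodic, and $\beta_X^{\rm mix}(j)$ decays geometrically.*

### 2.3 At and above the unit root

When $\phi\ge1$, Assumption 2 forces $\alpha>0$. The main result contains Theorem 3 of Lu and Zhu (2026).

**Theorem 3.** *Let Assumptions 1 and 2 hold and $\phi=1$.*

*1. For $\omega<0$, there is a stationary solution, unique in law. With $\kappa=-2\omega/(\alpha^2\sigma^2)$, it has the following properties.*

*(a) As $y\to\infty$,*

$$y^\kappa\Pr(M_0>y)\longrightarrow C_*:=\frac{\mathbb E\big[\mathbb E(M_1^{\kappa+1}\mid M_0)-M_0^{\kappa+1}\big]}{(\kappa+1)|\omega|}\in(0,\infty).\tag{3}$$

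*(b) For $s>0$, each of $\mathbb EM_0^s$ and $\mathbb EX_0^s$ is finite exactly when $s<\kappa$.*

*(c) $0<\liminf_{j\to\infty} j^\kappa\beta_X^{\rm mix}(j)\le\limsup_{j\to\infty} j^\kappa\beta_X^{\rm mix}(j)<\infty$. In particular, mixing is not geometric, and $j^r\beta_X^{\rm mix}(j)\to0$ for $0<r<\kappa$.*

*2. For $\omega\ge0$, there is no stationary solution.*

The formula for $C_*$ and the upper bound of order $j^{-\kappa}$ go beyond the original statement. The lower bound of that order appears in the original proof. The formula involves the stationary law, so it is not a closed form.

The last statement is Theorem 5 of Lu and Zhu (2026). With Theorems 1 and 3, it gives (2).

**Theorem 4.** *Let Assumptions 1 and 2 hold and $\phi>1$. Then there is no stationary solution, whatever the value of $\omega$.*

### 2.4 Connections with earlier work

**The original proof.** Table 1 lists the outside results behind the original proof of Theorem 3 and what replaces them. We also dispense with the square-root chain, its truncated moments, the non-confinement and persistence lemmas, and the analysis of irreducibility and aperiodicity.

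*Table 1: Ingredients of the two proofs of Theorem 3.*

| Conclusion | Cited by Lu and Zhu (2026) | Appendix A.4 |
|---|---|---|
| Nonexistence for $\omega\ge0$ | Denisov et al. (2025), Corollary 2.12 | Step 1: bounded convergence |
| Exact tail | Denisov et al. (2025), Theorem 8.2 and Corollary 8.3 | Steps 3–4: dominated convergence and a sign argument |
| Uniqueness and mixing, case (a) | Hairer et al. (2011); Durmus et al. (2016) | Step 5: Minkowski and Hölder |
| Uniqueness and mixing, case (b) | Meyn and Tweedie (1993); Meitz and Saikkonen (2021) | The same Step 5 |

We keep, and reprove, several elementary parts of their argument. These are the basic properties of $G_m$, existence through power drifts and Cesàro averages, the additive coupling in case (a), and the two-step minorization in case (b). Our proof of Theorem 1 is essentially theirs. Lemma 5 is a uniform version of their expansion for powers. The idea of bounding the mixing coefficients below by starting from a high state is also theirs. Couplings that keep the observations equal while the states contract were used earlier by Doukhan and Neumann (2019).

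**Chains with asymptotically zero drift.** Korshunov (2011) uses test functions and the equilibrium identity to decide which stationary moments exist. Denisov, Korshunov and Wachtel (2013) obtain exact tails through a harmonic function, a change of measure and a renewal theorem. Their theory covers a far wider class of chains than ours. We instead solve a differential equation for the approximating diffusion and insert the solution in the equilibrium identity. This is the generator form of Stein's method (Barbour, 1990). Denisov, Korshunov and Wachtel (2020) use a related construction for renewal measures of transient chains. Formula (3) resembles the tail constants of Goldie (1991). Lemma 2(i) is a standard truncation argument; compare Glynn and Zeevi (2008).

**Weak Harris theorems.** Multiplying powers of a distance and of a Lyapunov function is an idea of Hairer, Mattingly and Scheutzow (2011), developed for subgeometric rates by Butkovsky (2014). Our proof of Theorem 2 is a direct instance. At the unit root, we let the Lyapunov factor grow with time, as in the passage-time estimates of Aspandiiarov, Iasnogorodski and Menshikov (1996). Capping the resulting bound at one before integrating it gives the exact mixing order.

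## 3 Conclusion

The stationarity region of the softplus model, and its tail and mixing rate at the unit root, follow from one-step calculations. Assumption 1(ii) enters only through the coupling in Lemma 4. The classification (2) and the tail formula (3) therefore hold without it. We have not revisited the autocorrelation and inference results of Lu and Zhu (2026).

## Appendix A. Proofs for Section 2

### A.1 Common tools

Assumption 1(i) is in force throughout. Write $\Pr_m$ and $\mathbb E_m$ for the model started at $M_0=m$, and set

$$Pf(m)=\mathbb E_mf(M_1),\qquad \Delta f=Pf-f,\qquad V_p(m)=m^p,\qquad U_t=X_t-M_t.$$

Constants $C$ may change from line to line. The function $s_c$ is increasing and one-Lipschitz, and

$$\max(x,0)<s_c(x)\le\max(x,0)+c\log2,\qquad s_c(x)-x=s_c(-x).$$

Every invariant law $\pi$ satisfies

$$\pi(\Delta f)=0\quad\text{for bounded measurable }f.\tag{4}$$

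If $\alpha>0$ and $u>0$, then

$$\mathbb E_me^{-u\eta_1}=e^{-u\omega-m\psi(u)},\qquad\psi(u):=\beta u+a(\alpha u),\tag{5}$$

and $\psi(u)/u\to\phi$ as $u\downarrow0$.

**Lemma 1.**

*(i) For $q\ge1$, $(\mathbb E_m|U_0|^q)^{1/q}\le C_q(1+\sqrt m)$. For $s>0$ and any initial law, $\mathbb EX_0^s<\infty$ if and only if $\mathbb EM_0^s<\infty$.*

*(ii) For $m>0$, the support of $G_m$ is unbounded.*

*(iii) Under Assumption 2, in any stationary solution, $M_t$ is almost surely a fixed measurable function of $(X_{t-1},X_{t-2},\dots)$.*

*Proof.* (i) The cumulants of $G_m$ are $m$ times those of $G_1$. So the central moment $\mathbb E_mU_0^{2k}$ is a polynomial in $m$ of degree at most $k$, which gives the bound. It follows that $\mathbb E_mX_0^s$ is bounded on bounded sets and is asymptotic to $m^s$ as $m\to\infty$. This gives the equivalence.

(ii) If $G_m$ were carried by $[0,y]$, its convolution root $G_{m/n}$ would be carried by $[0,y/n]$. Its variance would then satisfy $\sigma^2m/n\le y^2/n^2$ for all $n$, which is impossible.

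(iii) Restart (1) from zero at time $t-k$, using the same observations. The value at time $t$ differs from $M_t$ by at most $|\beta|^kM_{t-k}$. This tends to zero in probability as $k\to\infty$. ∎

By (i), each $PV_p$ is bounded on bounded sets. The next lemma gives two rules for the sign of $\pi(\Delta f)$.

**Lemma 2.** *Let $\pi$ be invariant, and let $f$ be measurable with $|f|\le C(1+V_p)$ for some $p>0$.*

*(i) If $f\ge0$ and $\Delta f$ is bounded above, then $\Delta f\in L^1(\pi)$ and $\pi(\Delta f)\ge0$.*

*(ii) Let $\alpha>0$ and $\Delta f\in L^1(\pi)$. Suppose that, for some $K>0$, we have $f\le f(K)$ on $(0,K]$, while $f\ge f(K)$ and $\Delta f>0$ on $(K,\infty)$. Then $\pi(\Delta f)>0$.*

*Proof.* (i) Let $\Delta f\le B$ with $B\ge0$, and put $f_n=\min(f,n)$. Where $f\le n$ we have $\Delta f_n\le\Delta f$, and elsewhere $\Delta f_n\le0$. Thus $B-\Delta f_n\ge0$. Since $\Delta f_n\to\Delta f$ pointwise, Fatou's lemma and (4) give $\pi(B-\Delta f)\le B$.

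(ii) Put $f^*=\max(f,f(K))$. The difference $f^*-f$ is bounded, so $\pi(\Delta f^*)=\pi(\Delta f)$ by (4). On $(0,K]$, the function $f^*$ equals its minimum, so $\Delta f^*\ge0$. On $(K,\infty)$, we have $\Delta f^*\ge\Delta f>0$. Finally, Lemma 1(ii) and $\alpha>0$ give $\Pr_m(M_1>K)>0$ for all $m>0$. Hence $\pi((K,\infty))>0$. ∎

**Lemma 3.** *Suppose that, for some $B,\epsilon>0$ and $0<s\le p$,*

$$\Delta V_p\le B-\epsilon V_s.\tag{6}$$

*Then an invariant law exists, and every invariant law satisfies $\pi(V_s)\le B/\epsilon$.*

*Proof.* Let $\mu_n=n^{-1}\sum_{t=0}^{n-1}P^t(1,\cdot)$. Summing (6) along the chain gives $\epsilon\mu_n(V_s)\le B+1/n$, so $(\mu_n)$ is tight on $[0,\infty)$. The map $m\mapsto G_m$ is weakly continuous on $[0,\infty)$, so $P$ preserves bounded continuous functions there. For such a function $f$,

$$\mu_n(\Delta f)=\frac{P^nf(1)-f(1)}{n}\to0.$$

Any weak limit point of $(\mu_n)$ is therefore invariant. It has no mass at zero because $s_c>0$. The moment bound follows from Lemma 2(i) with $f=V_p$. ∎

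### A.2 Proof of Theorem 1

Given $M_0=m$, we have $\eta_1=\phi m+\omega+\alpha U_0$. Hence

$$M_1\le\max(\phi,0)\,m+C+|\alpha||U_0|.$$

For $p\ge1$, Lemma 1(i) gives $(PV_p(m))^{1/p}\le\max(\phi,0)\,m+C(1+\sqrt m)$. Since $\phi<1$, condition (6) holds with $s=p$. Lemmas 3 and 1(i) finish the proof. ∎

### A.3 Proof of Theorem 2

The coupling built here also serves at the unit root. Let $\Gamma_m$ be the law of $(X_0,X_1,\dots)$ under $\Pr_m$.

**Lemma 4.** *Let Assumptions 1 and 2 hold, with $\alpha\ne0$, and let $R>0$. Put $d(m,m')=1-e^{-\lambda|m-m'|}$ in case (a), for a suitable $\lambda>0$, and $d(m,m')=\mathbf 1_{\{m\ne m'\}}$ in case (b). Then $\|\Gamma_m-\Gamma_{m'}\|_{\rm TV}\le d(m,m')$. Moreover, there are $\delta\in(0,1)$ and a Markov kernel $Q$ on pairs of states, with both coordinates moving by $P^2$, such that*

$$Qd\le d\ \text{ everywhere},\qquad Qd\le(1-\delta)d\ \text{ on }(0,R]^2.\tag{7}$$

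*Proof. Case (a).* Here $G_m(\{0\})=e^{-\ell m}$, where $\ell=a(\infty)\in(0,\infty)$. Put $\lambda=2\ell/(1-|\beta|)$ and $\theta=(1+|\beta|)/2<1$.

For two states at distance $x$, draw the observation of the smaller state. Add an independent $G_x$ variable to obtain the observation of the larger one. With probability $e^{-\ell x}$ the observations agree, and the next states are then at distance at most $|\beta|x$.

When this step is repeated, all observations agree with probability at least

$$\prod_{t\ge0}e^{-\ell|\beta|^tx}=e^{-\lambda x/2}.$$

This proves the total variation bound. The one-step kernel $Q_1$ of the pair satisfies

$$Q_1d\le1-e^{-\ell x}e^{-\lambda|\beta|x}=1-e^{-\theta\lambda x}.$$

The ratio $(1-e^{-\theta\lambda x})/(1-e^{-\lambda x})$ is continuous and below one for $x>0$, and it tends to $\theta$ as $x\downarrow0$. So $Q_1$ satisfies (7), and hence so does $Q=Q_1^2$.

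*Case (b).* The total variation bound is trivial. For $m\le R$, Markov's inequality gives $\Pr_m(X_0\le2R)\ge1/2$. On this event $\eta_1$ is bounded, so $M_1$ lies in a compact interval $I\subset(0,\infty)$ that does not depend on $m$.

Given $M_1=z$, the variable $\eta_2/\alpha$ has density $x\mapsto g(z,x-(\omega+\beta z)/\alpha)$. Choose a compact interval $J$ of positive length lying strictly to the right of $\{(\omega+\beta z)/\alpha:z\in I\}$. The density has a positive lower bound on $I\times J$. Hence, for some $\delta\in(0,1)$,

$$P^2(m,\cdot)\ge\delta\nu,\qquad 0<m\le R,$$

where $\nu$ is the law of $s_c(\alpha\xi)$ with $\xi$ uniform on $J$.

Define $Q$ as follows. Equal states move together. Distinct states in $(0,R]$ move to a common draw from $\nu$ with probability $\delta$, and otherwise move independently by their residual laws $(P^2(m,\cdot)-\delta\nu)/(1-\delta)$. All other pairs move independently. Then (7) holds. ∎

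We record three consequences.

*Uniqueness.* If $Q^td\to0$ pointwise, there is at most one invariant law. To see this, start the pair from $\pi\otimes\pi'$, with both laws invariant. The marginals never change, and the difference of the coordinates tends to zero in probability. Thus $\pi=\pi'$.

*Mixing.* By Lemma 1(iii), the law of $(X_i)_{i\ge2t+1}$ given $X_0,X_{-1},\dots$ is $\int P^{2t}(M_1,dz)\,\Gamma_z$. The unconditional law is the average of this expression over $M_1\sim\pi$. Coupling by $Q^t$ and using convexity of total variation, we obtain

$$\beta_X^{\rm mix}(j)\le(\pi\otimes\pi)(Q^td),\qquad j\ge2t+1.\tag{8}$$

*Drift of the pair.* Suppose that (6) holds. Then $P^2V_p\le PV_p+B\le V_p+2B-\epsilon V_s$. Put

$$Z(m,m')=(m^p+m'^p)^{1/p}.$$

Since $s\le p$, we have $Z^s\le m^s+m'^s$. So any coupling $Q$ of $P^2$ satisfies $Q(Z^p)\le Z^p+4B-\epsilon Z^s$. Take any $R$ with $\epsilon R^s\ge8B$, and then take $Q$ and $\delta$ from Lemma 4. This gives

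$$\begin{aligned}
Q(Z^p)&\le Z^p-\tfrac\epsilon2Z^s,&\quad Qd&\le d&&\text{on }\{Z>R\},\\
Q(Z^p)&\le Z^p+4B,&\quad Qd&\le(1-\delta)d&&\text{on }\{Z\le R\}.
\end{aligned}\tag{9}$$

*Proof of Theorem 2.* If $\alpha=0$, the restarted recursions in the proof of Lemma 1(iii) are deterministic. Then $M_t$ is a constant determined by the parameters, the observations are iid, and all claims follow.

Let $\alpha\ne0$. By Section A.2, (9) is available with $p=s=1$. Choose $A\ge1$ so large that

$$\rho^2:=\max\Big\{(1-\delta)\Big(1+\frac{4B}A\Big),\ 1-\frac{\epsilon R}{2(R+A)}\Big\}<1.$$

For $F=\sqrt{d\,(Z+A)}$, the Cauchy–Schwarz inequality and (9) give

$$QF\le\sqrt{Qd\cdot Q(Z+A)}\le\rho F.$$

Since $d\le F$, we get $Q^td\le\rho^tF$, which proves uniqueness. Theorem 1 makes $F$ integrable under $\pi\otimes\pi$, so (8) gives geometric mixing. In particular $(X_t)$ is ergodic, and by Lemma 1(iii) so is the joint process. ∎

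### A.4 Proof of Theorem 3

Now $\phi=1$ and $\alpha>0$. Put $b=\alpha^2\sigma^2/2$. For $f\in C^3(0,\infty)$, define

$$\mathcal Lf(m)=\omega f'(m)+bmf''(m),\qquad N_p(f)=\max_{0\le k\le3}\ \sup_{m>0}\ m^{k-p}|f^{(k)}(m)|.$$

The norm $N_p$ is unchanged when $f$ is replaced by $y^pf(\cdot/y)$. The following estimate is therefore uniform over such rescalings.

**Lemma 5.** *For $p\ge1$, there is $C_p<\infty$ such that, whenever $N_p(f)<\infty$,*

$$|\Delta f(m)-\mathcal Lf(m)|\le C_pN_p(f)(1+m)^{p-3/2},\qquad m>0.$$

*Proof.* We may assume $N_p(f)=1$. Then $|f|\le V_p$ and $|\mathcal Lf(m)|\le(|\omega|+b)m^{p-1}$, which settles the range $m\le1$.

Let $m\ge1$, and write

$$D=M_1-m=\omega+\alpha U_0+S,\qquad S=s_c(-\eta_1).$$

Fix $u\in(0,1/c]$ with $\psi(u)>0$. For $q\ge1$, we have $s_c(-x)^q\le C_qe^{-ux}$ on $\mathbb R$. So (5) shows that $\mathbb E_mS^q$ decays exponentially in $m$. Together with Lemma 1(i), this gives

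$$\mathbb E_mD=\omega+O(m^{-1/2}),\qquad\mathbb E_mD^2=2bm+O(m^{1/2}),\qquad\mathbb E_m|D|^q=O(m^{q/2}).$$

Next,

$$\big|f(m+D)-f(m)-f'(m)D-\tfrac12f''(m)D^2\big|\le Cm^p\big(|D/m|^3+|D/m|^{p+3}\big).$$

For $|D|\le m/2$, this is Taylor's theorem. For $|D|>m/2$, each of the four terms on the left is at most $Cm^p|D/m|^{p+3}$ in absolute value. The right side has expectation $O(m^{p-3/2})$. Replacing $\mathbb E_mD$ by $\omega$ and $\mathbb E_mD^2$ by $2bm$ adds errors of the same order. ∎

*Proof of Theorem 3.*

*Step 1. A balance identity, and nonnegative intercepts.* Let $\pi$ be invariant, with $\omega$ arbitrary. The functions $e_y(m)=y(1-e^{-m/y})$, $y>0$, are bounded and have the same finite norm $N_1$. By Lemma 5, $|\Delta e_y|\le C$ uniformly in $y$ and $m$.

As $y\to\infty$, we have $e_y\uparrow V_1$, so $\Delta e_y\to\Delta V_1$ pointwise. Thus $\Delta V_1$ is bounded, and (4) with bounded convergence gives

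$$\pi(\Delta V_1)=0.\tag{10}$$

But $\Delta V_1(m)=\omega+\mathbb E_ms_c(-\eta_1)>\omega$ for every $m$. Hence $\omega<0$, which proves part 2.

*Step 2. Existence.* From now on $\omega=-b\kappa<0$. For $p\ge1$, Lemma 5 gives

$$\Delta V_p(m)=bp(p-1-\kappa)m^{p-1}+O\big((1+m)^{p-3/2}\big).\tag{11}$$

So (6) holds with $s=p-1$ whenever $1<p<\kappa+1$. By Lemma 3, an invariant law exists, and every invariant law has finite moments of all orders in $(0,\kappa)$.

Fix an invariant law $\pi$, and let $M_0\sim\pi$. The function $(1+m)^{\kappa-1/2}$ is $\pi$-integrable. The leading term in (11) vanishes at $p=\kappa+1$, so $\Delta V_{\kappa+1}$ is $\pi$-integrable too. Thus the constant

$$C_*=\frac{\pi(\Delta V_{\kappa+1})}{(\kappa+1)|\omega|}$$

in (3) is well defined and finite.

*Step 3. The tail limit.* Let $H:(0,\infty)\to[0,1]$ be smooth, equal to zero near the origin and to one near infinity. Define $f$ and $\gamma_H$ by

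$$f(0+)=0,\qquad f'(x)=\kappa x^\kappa\int_x^\infty H(v)v^{-\kappa-1}dv,\qquad\gamma_H=\kappa\int_0^\infty H(v)v^{-\kappa-1}dv.$$

Differentiation gives $xf''-\kappa f'=-\kappa H$, that is, $\mathcal Lf=\omega H$. Near the origin $f=\gamma_HV_{\kappa+1}/(\kappa+1)$, and near infinity $f'=1$. Therefore $N_{\kappa+1}(f)<\infty$ and $f-V_1$ is bounded.

Put $f_y(m)=y^{\kappa+1}f(m/y)$. For each $y$, the difference $f_y-y^\kappa V_1$ is bounded, so (4) and (10) give $\pi(\Delta f_y)=0$. Since $\mathcal Lf_y(m)=\omega y^\kappa H(m/y)$, it follows that

$$|\omega|\,y^\kappa\,\mathbb EH(M_0/y)=\pi(\Delta f_y-\mathcal Lf_y).\tag{12}$$

By Lemma 5, the integrand on the right is bounded in absolute value by $C(1+m)^{\kappa-1/2}$, uniformly in $y$. This bound is $\pi$-integrable.

For fixed $m$ and all large $y$, we have $f_y(m)=\gamma_HV_{\kappa+1}(m)/(\kappa+1)$ and $\mathcal Lf_y(m)=0$. The bound $|f_y|\le CV_{\kappa+1}$ lets us pass to the limit in $Pf_y(m)$ as well. So the integrand converges pointwise to $\gamma_H\Delta V_{\kappa+1}/(\kappa+1)$. Dominated convergence in (12) yields

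$$y^\kappa\,\mathbb EH(M_0/y)\longrightarrow\gamma_HC_*.$$

Finally, choose two such functions with $H_-\le\mathbf 1_{(1,\infty)}\le H_+$, both equal to the indicator outside $[1-\varepsilon,1+\varepsilon]$. Then $\mathbb EH_-(M_0/y)\le\Pr(M_0>y)\le\mathbb EH_+(M_0/y)$, and $\gamma_{H_\pm}\to1$ as $\varepsilon\downarrow0$. Hence $y^\kappa\Pr(M_0>y)\to C_*$.

*Step 4. Positivity of the constant, and moments.* Choose $q$ with $\max(1,\kappa+\frac12)<q<\kappa+1$, and put $h=V_{\kappa+1}-V_q$. By (11),

$$\Delta h(m)=bq(\kappa+1-q)m^{q-1}+O\big((1+m)^{\kappa-1/2}\big).$$

This is $\pi$-integrable, and it is positive beyond some $K\ge1$. Also, $h\le h(1)=0$ on $(0,1]$, and $h$ increases on $[1,\infty)$. So Lemma 2(ii) gives $\pi(\Delta h)>0$, while Lemma 2(i) gives $\pi(\Delta V_q)\ge0$. Adding the two shows that $\pi(\Delta V_{\kappa+1})>0$. This proves (a).

Part (b) follows from $\mathbb EM_0^s=\int_0^\infty sy^{s-1}\Pr(M_0>y)\,dy$ and Lemma 1(i).

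*Step 5. Uniqueness and the upper mixing bound.* Choose exponents with $\max(1,\kappa)<r<p<\kappa+1$. By Step 2, (6) holds with $s=p-1$. Put $\tau=\epsilon/(2p)$, and take $R\ge\tau$ in (9).

On $\{Z>R\}$, convexity gives

$$Q(Z^p)\le Z^p-p\tau Z^{p-1}\le(Z-\tau)^p.$$

On $\{Z\le R\}$, we have $Q(Z^p)\le(Z+B')^p$ with $B'=(4B)^{1/p}$. For $w\ge A>0$, Minkowski's inequality then gives

$$\big[Q\big((Z+w+\tau)^p\big)\big]^{1/p}\le
\begin{cases}
Z+w&\text{on }\{Z>R\},\\[2pt]
\big(1+\frac{B'+\tau}A\big)(Z+w)&\text{on }\{Z\le R\}.
\end{cases}$$

Fix $A$ so large that $(1-\delta)^{1-r/p}\big(1+\frac{B'+\tau}A\big)^r\le1$, and set

$$F_w=d^{\,1-r/p}(Z+w)^r.$$

By Hölder's inequality and (9), in both regions,

$$QF_{w+\tau}\le(Qd)^{1-r/p}\big[Q\big((Z+w+\tau)^p\big)\big]^{r/p}\le F_w,\qquad w\ge A.$$

Since $d\le1$, we have $w^rd\le F_w$. Iterating the last display gives

$$(\tau t)^r\,Q^td\le Q^tF_{A+\tau t}\le F_A\le(Z+A)^r.$$

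In particular $Q^td\to0$ pointwise, which proves uniqueness.

Under $\pi\otimes\pi$, part (a) shows that $Y=Z+A$ satisfies $\Pr(Y>y)\le Cy^{-\kappa}$ for all $y>0$. Because $Q^td\le1$ and $r>\kappa$,

$$(\pi\otimes\pi)(Q^td)\le\mathbb E\min\Big\{1,\frac{Y^r}{(\tau t)^r}\Big\}=\frac1{(\tau t)^{r}}\int_0^{\tau t}ry^{r-1}\Pr(Y>y)\,dy\le Ct^{-\kappa}.$$

By (8), $\beta_X^{\rm mix}(j)=O(j^{-\kappa})$.

*Step 6. The lower mixing bound.* From $s_c(x)\ge x$ we get $M_{t+1}\ge M_t+\omega+\alpha U_t$. Hence

$$X_j\ge M_0+j\omega+T_j,\qquad T_j=\alpha\sum_{t=0}^{j-1}U_t+U_j.$$

Under $\Pr_m$, the $U_t$ are martingale differences. Since $\Delta V_1$ is bounded, $\mathbb E_mU_t^2=\sigma^2\mathbb E_mM_t\le\sigma^2(m+Ct)$. Thus $\mathbb E_mT_j^2\le Cjm$ for $m\ge j\ge1$.

Let $L\ge2(1+|\omega|)$. For $m>Lj$, Chebyshev's inequality gives

$$\Pr\nolimits_m(X_j\le j)\le\Pr\nolimits_m(T_j\le-m/2)\le4C/L.$$

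Fix $L$ so that the right side is at most $1/2$. In the stationary solution, Lemma 1(iii) shows that the event $\{M_0>Lj\}$ is determined by past observations. Therefore

$$\begin{aligned}
\beta_X^{\rm mix}(j)&\ge\Pr(M_0>Lj)\Pr(X_j\le j)-\Pr(M_0>Lj,\ X_j\le j)\\
&\ge\Pr(M_0>Lj)\big[\Pr(X_0\le j)-\tfrac12\big].
\end{aligned}$$

By (a), $\liminf_jj^\kappa\beta_X^{\rm mix}(j)\ge C_*L^{-\kappa}/2>0$. This completes (c). ∎

### A.5 Proof of Theorem 4

Here $\alpha>0$. Since $\phi>1$, there is $u>0$ with $\psi(u)>u$. The function $f(m)=-e^{-um}$ is bounded and increasing. By $M_1\ge\eta_1$ and (5),

$$\Delta f(m)\ge e^{-um}-e^{-u\omega-m\psi(u)},$$

which is positive for all large $m$. An invariant law would satisfy $\pi(\Delta f)>0$ by Lemma 2(ii), contradicting (4). ∎
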